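\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tauex}{\tau_{\mathrm{ex}}}
\newcommand{\tauap}{\tau_{\mathrm{ap}}}

\title{The Stage Threshold and the Stage--Test Trade-off\\ in Noisy Group Partition Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage group partition testing, the pools of each stage must be disjoint. We study this problem for $d=n^{\theta+o(1)}$ defectives among $n$ items, $0<\theta<1$, with vanishing error probability. Tests suffer memoryless noise with finitely many readings, each possible for both positive and negative pools. We find the sharp number of stages for exact recovery. Below it no number of tests suffices, and above it $O(d\log(n/d))$ tests suffice. We then determine the optimal number of tests, including the leading constant, as a function of the number of stages. For approximate recovery we do so for every $\theta$. For exact recovery we do so everywhere above the threshold when $\theta$ is below a constant depending on the noise, and for every $\theta$ when the number of stages is a sufficiently large multiple of $\log n$. For symmetric noise of rate at least $1/9$, all $\theta\le1/2$ are covered. The algorithm runs in nearly linear time. The lower bounds hold for all adaptive strategies with the same limit on tests per item.
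\end{abstract}

\section{Introduction and Results Review}

Dorfman \cite{dorfman} proposed testing disjoint pools and then retesting the members of the positive ones. Li \cite{li} extended this to $s$ stages and found $d$ defectives among $n$ items with about $ds(n/d)^{1/s}$ tests. Disjoint pools are unavoidable when an item cannot take part in two tests at once, and the resulting model is called multistage group partition testing. Damaschke, Sheikh Muhammad and Triesch \cite{dst} studied lower bounds of the same order for it. For large $n$ and strategies that subdivide each positive subgroup separately, Shao \cite{shao} showed that the optimum is $\lceil ds(n/d)^{1/s}\rceil$ or one more. Shao proposed the extension to noisy tests as an open direction, and that is the subject of this paper. See \cite{ajs} for general background.

Two other lines of work are close to ours. The first allows overlapping pools but tests each item at most $s$ times \cite{ggjz}. Without noise and for $s=o(\log n)$, Tan and Scarlett \cite{tan} and Gebhard et al.\ \cite{gebhard} determined the adaptive optimum within a factor $e$. Price, Scarlett and Tan \cite{pst} gave fast algorithms for this constraint and, separately, for noise.

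The second concerns noisy tests without such a constraint. Put $L=\log(n/d)$ and let $C$ be the capacity of the noise channel. About $dL/C$ tests are necessary \cite{bja}. For symmetric noise, Scarlett \cite{scarlett} matched this adaptively up to a term $O(d\log d)$ and proved an $\Omega(d\log d)$ lower bound. Teo and Scarlett \cite{teo} used noisy binary search, and Hintze et al.\ \cite{hintze} found exact thresholds for $d=\Theta(n)$. Sharp results for random nonadaptive designs are due to Chen and Scarlett \cite{chen} and Coja-Oghlan et al.\ \cite{noisysc}. These results do not give the optimal number of tests for a prescribed number of stages of disjoint pools.

We obtain the following noisy counterpart of the formula $ds(n/d)^{1/s}$. Let $I(\alpha)$ be the information carried by one reading of a pool that is positive with probability $\alpha$. Up to the point where $I$ reaches $C$, the optimal pairs of stages and tests lie asymptotically on the curve
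\begin{equation}\label{curve}
 s=\frac{\alpha}{I(\alpha)}\,L,\qquad T=\frac{1}{I(\alpha)}\,dL .
\end{equation}
For approximate recovery this holds whenever $d=n^{\theta+o(1)}$ with $0<\theta<1$. Exact recovery also has a sharp stage threshold $\sigma^*L$, which we determine for every $\theta$. For small $\theta$, the optimum for exact recovery is the same curve, cut off at this threshold. Theorem~\ref{main} gives the precise statements. For symmetric noise, \eqref{curve} reaches $dL/C$ tests at $L/(2C)$ stages. In comparison, $d$ parallel noisy binary searches take $L/C$ stages.

The algorithm uses partitions that cross each other. Suppose the candidates have been partitioned twice, independently, each time into about $d$ cells with one defective apiece. Every item tosses a coin and joins the pool of one of its two cells. These pools are disjoint, and no two defectives meet. Each defective determines the status of two pools, the one it joined and the one it avoided. It is therefore observed twice while being tested once. Items that fit their readings poorly are moved to a few further pools, where they continue to be tested. This is what makes exact recovery possible at the threshold.

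Several ingredients are known. Item-by-item decoding goes back to Malyutov and Mateev \cite{mm}. Correcting an approximate answer by an expansion argument follows \cite{optimal,noisysc}. Gaarder and Wolf \cite{gw} discovered that feedback lets independent senders coordinate. Our lower bounds use capacity under a cost constraint \cite{verdu}, the counting of positive tests as in \cite{tan}, and a change of measure in the spirit of \cite{scarlett}.

Section~2 fixes the notation and Section~3 describes the algorithm. Section~4 proves the upper and lower bounds and compares them. Section~5 discusses what remains open. The technical proofs are in the appendix.

\section{Preliminaries and Notations}

Logarithms are natural, limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We make the following assumptions.
\begin{enumerate}
\item The defective set $D$ is a uniformly random $d$-subset of $[n]$. The number $d=n^{\theta+o(1)}$ is known, and $0<\theta<1$ is fixed. With $\beta=\theta/(1-\theta)$ we have $\log d=(\beta+o(1))L$ and $\log n=(1+\beta+o(1))L$.
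\item A pool is \emph{positive} if it meets $D$. Its test returns a \emph{reading} from a finite set, with law $P_1$ if the pool is positive and $P_0$ otherwise. Noise is independent between tests, and empty pools are allowed. The laws $P_0\ne P_1$ are fixed, known and strictly positive. \emph{Symmetric noise of rate} $\rho\in(0,1/2)$ flips the true answer with probability $\rho$.
\item Strategies may be randomized. In each stage, a \emph{partition strategy} tests pairwise disjoint pools chosen from the readings of earlier stages. An \emph{$s$-divisible strategy} is any adaptive strategy that tests each item at most $s$ times. Every $s$-stage partition strategy is $s$-divisible.
\item An output $\widehat D$ achieves \emph{exact recovery} if $\widehat D=D$ whp. It achieves \emph{approximate recovery} if $|\widehat D\triangle D|/d\to0$ in probability.
\end{enumerate}
Let $\tauex(\sigma)$ be the infimum of those $\tau$ for which partition strategies with at most $\sigma L$ stages and at most $\tau dL$ tests achieve exact recovery, with $\inf\emptyset=\infty$. Define $\tauap(\sigma)$ likewise for approximate recovery.

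Write $P_\gamma=(1-\gamma)P_0+\gamma P_1$, $\ell(z)=\log(P_1(z)/P_0(z))$ and $\ell_*=\max|\ell|$. Let $K=\KL(P_1\|P_0)$, and let $\delta$ be the total variation distance between $P_0$ and $P_1$. Define
\begin{gather*}
 I(\alpha)=\alpha\KL(P_1\|P_\alpha)+(1-\alpha)\KL(P_0\|P_\alpha),\qquad R(\alpha)=I(\alpha)/\alpha,\\
 \psi(\lambda)=-\log\sum_zP_1(z)e^{-\lambda\ell(z)} .
\end{gather*}
Both $I$ and $\psi$ are strictly concave on $[0,1]$, vanish at the endpoints, and have derivative $K$ at $0$. In particular $R$ decreases strictly from $K$ to $0$. We also use the standard identity
\begin{equation}\label{golden}
 \alpha\KL(P_1\|P_\gamma)+(1-\alpha)\KL(P_0\|P_\gamma)=I(\alpha)+\KL(P_\alpha\|P_\gamma).
\end{equation}

For $a>1/K$, let $\alpha(a)$ solve $aR(\alpha)=1$, and put
\[
 f(a)=\frac{a}{\alpha(a)}=\frac1{I(\alpha(a))}.
\]
This function describes the curve \eqref{curve}. Let $\alpha^*$ maximize $I$, so that $C=I(\alpha^*)$. Three constants will matter:
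\begin{equation}\label{constants}
 a_C=\frac{\alpha^*}{C},\qquad a_0=\frac{1+\beta}{K},\qquad
 \sigma^*=\min_{0<\lambda<1}\frac{\beta+\lambda}{\psi(\lambda)} .
\end{equation}
The function $f$ decreases strictly up to $a_C$, where it equals $1/C$, and increases afterwards. Let $\lambda^*$ attain the minimum in \eqref{constants}. Since $\psi(\lambda)<\lambda K$, we have $\sigma^*>a_0>1/K$. Chernoff's bound \cite{chernoff} shows that testing every item individually in every stage succeeds when $\sigma>\sigma^*$.

For an item $x$ and a set $A$, let $\Lambda_x(A)$ be the sum of $\ell(z)$ over the readings $z$ of all tests that contain $x$ and no member of $A\setminus\{x\}$. A strategy can be run unchanged on a defective set $A$ of any size. We write $\PP_A$ for the resulting law of the transcript, which consists of the random choices and the readings. Comparing the readings one at a time gives
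\begin{equation}\label{lr}
 \frac{d\PP_{A\cup\{x\}}}{d\PP_{A}}=e^{\Lambda_x(A)}\qquad(x\notin A).
\end{equation}

\section{A Strategy with Crossing Partitions}

\subsection{The Algorithm}

Fix $0<\alpha<1$, $0<a\le\sigma$ and $0<\varepsilon<1$, and write $R=R(\alpha)$ and $s=\lfloor\sigma L\rfloor$. Put
\[
 r=\lceil1/\alpha\rceil,\qquad \pi_1=\dots=\pi_{r-1}=1,\qquad \pi_r=1/\alpha-(r-1),
\]
so that $\sum_j\pi_j=1/\alpha$. Let $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. The remaining parameters are
\begin{gather*}
 b=\lceil L^{3/4}\rceil,\qquad g=\Bigl\lceil\frac{2\log L}{\psi(1/2)}\Bigr\rceil,\qquad
 M=\Bigl\lfloor\frac{aL}{b+rg}\Bigr\rfloor,\\
 N=\lceil dL^{1/2}\rceil,\qquad N'=\lceil dL^{-1/10}\rceil,\qquad k=\lceil L^{1/5}\rceil .
\end{gather*}
Thus $M=\Theta(L^{1/4})$, $Mb=aL-o(L)$ and $k=o(M)$.

The algorithm keeps a \emph{list} and a \emph{reserve}. To \emph{test the reserve} in a stage, give every item a fresh uniform \emph{reserve label} in $[N']$. Then split the reserve into $N'$ pools by these labels and test them.

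\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 1.] Put all items in the list. Perform $M$ \emph{phases}, each consisting of Steps 2--4.

\item[Step 2 (screening, $rg$ stages).] Give every item $r$ fresh independent uniform \emph{cell labels} in $[N]$. The $j$th labels partition the list into $N$ \emph{cells}. For $j=1,\dots,r$ in turn, test the cells of the $j$th partition in $g$ consecutive stages. Accept a cell if the sum of $\ell$ over its $g$ readings is nonnegative. Then move every item with a rejected cell to the reserve.

\item[Step 3 (coding, $b$ stages).] In each stage, \emph{open} every accepted cell of the $j$th partition independently with probability $\pi_j$. A listed item whose $r$th cell is open joins it with probability $\alpha$. Each remaining listed item joins one of its first $r-1$ cells, chosen uniformly. All coins are independent. For each open cell, test the pool of items that joined it. Test the reserve in the same stage.

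\item[Step 4 (filtering).] For a listed item $x$, let $c_j(1,z)$ count the coding stages of this phase in which $x$ joined its $j$th cell and that cell read $z$. Let $c_j(0,z)$ count those in which the cell was open, $x$ did not join it, and it read $z$. The item \emph{survives} the phase if
\begin{equation}\label{typical}
 |c_j(i,z)-b\pi_j\alpha_iP_i(z)|\le b^{2/3}\quad\text{for all }j,i,z .
\end{equation}
Otherwise move it to the reserve.

\item[Step 5 (confirmation).] After the $M$ phases, let $V_x$ be $bR$ times the number of phases that $x$ survived, plus the sum of $\ell$ over its reserve tests. Put $A_0=\{x:V_x\ge(1+\varepsilon)L\}$. \emph{Confirm} $x$ if it is still listed and fewer than $k$ of its $Mr$ cell labels are shared with members of $A_0\setminus\{x\}$. Move all unconfirmed items to the reserve.

\item[Step 6 (closing).] In each of the remaining $s-M(b+rg)$ stages, test only the reserve.

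\item[Step 7 (decoding).] For $m=0,1,\dots,\lceil\log_2n\rceil$, let $A_{m+1}$ consist of the confirmed items and all $x$ with $\Lambda_x(A_m)\ge L$. Output the last set. For approximate recovery, output $A_0$ instead.
\end{description}

Two items \emph{share} a label if they receive the same value in the same partition of the same phase, or the same reserve label in the same stage. Every item enters at most one pool per stage, so this is a partition strategy. It takes $n(\log n)^{O(1)}$ operations. It treats all items alike, so its error probability is the same for every $d$-set $D$.

\subsection{Some Relevant Lemmas}

The following quantity measures the evidence gathered about a listed defective when other defectives may share its cells. For $0\le\lambda\le1$, define
\begin{gather*}
 \phi_\lambda(\gamma)=-\sum_zP_1(z)\log\bigl(\gamma+(1-\gamma)e^{-\lambda\ell(z)}\bigr),\qquad
 \Phi_\lambda(\gamma)=\frac{1-\alpha}{\alpha}\KL(P_0\|P_\gamma)+\phi_\lambda(\gamma),\\
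 \Xi=\Xi(\alpha,\lambda)=\min\Bigl\{\psi(\lambda),\ \min_{\alpha\le\gamma\le1}\Phi_\lambda(\gamma)\Bigr\}.
\end{gather*}
An item tested alone has exponent $\psi(\lambda)$, so nothing is lost when $\Xi=\psi(\lambda)$.

\begin{lemma}\label{xi}
Fix $0<\lambda<1$. Then $\Xi\ge0$. We have $\Xi=\psi(\lambda)$ for all sufficiently small $\alpha$, and also whenever $e^{\psi(\lambda)}-1\le2(1-\alpha)\delta^2$.
\end{lemma}
\begin{proof}
Write $\psi=\psi(\lambda)$. Jensen's inequality gives
\[
 \phi_\lambda(\gamma)\ge-\log\bigl(\gamma+(1-\gamma)e^{-\psi}\bigr)\ge\max\{0,\ \psi-\gamma(e^\psi-1)\}.
\]
Hence $\Xi\ge0$. By Pinsker's inequality, the first term of $\Phi_\lambda(\gamma)$ is at least $2(1-\alpha)\gamma^2\delta^2/\alpha$. For $\gamma\ge\alpha$ this is at least $2(1-\alpha)\delta^2\gamma$, which proves the last claim. Finally, $\phi_\lambda(0)=\lambda K>\psi$, so $\phi_\lambda\ge\psi$ on some interval $[0,\gamma_0]$ with $\gamma_0>0$. For $\gamma\ge\gamma_0$, the first term exceeds $\psi$ once $\alpha$ is small.
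\end{proof}

\begin{lemma}\label{phase}
Let the defective set $D'$ have at most $d$ members other than $x$. Condition on any history in which $x$ is listed at the start of a phase. Let $\Lambda$ be the contribution of that phase's coding stages to $\Lambda_x(D')$. The following bounds hold uniformly.
\begin{enumerate}
\item[(a)] If $x\notin D'$, then $\PP(x\text{ survives})\le e^{-bR+o(b)}$.
\item[(b)] If $x\in D'$, then $\E[e^{-\lambda\Lambda};\,x\text{ survives}]\le e^{-b\Xi+o(b)}$.
\item[(c)] If $x\in D'$, then $\PP(x\text{ survives})=1-O(L^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{appphase}. \end{proof}

Say that $x$ is \emph{attached} to a set $B$ if at least $k$ of its labels, of either kind, are shared with members of $B\setminus\{x\}$.

\begin{lemma}\label{expansion}
Fix $\eta>0$. Whp, at most $|B|/2$ items are attached to $B$, simultaneously for all sets $B$ with $|B|\le dn^{-\eta}$.
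\end{lemma}
\begin{proof} See Appendix~\ref{appexpansion}. \end{proof}

\begin{lemma}\label{first}
Suppose $aR\ge1+2\varepsilon$. There is an $\eta>0$ such that whp $|A_0\triangle D|\le dn^{-\eta}$ and at most $dL^{-1/5}$ defectives ever enter the reserve. If also $a>a_0$, then whp every confirmed item is defective.
\end{lemma}
\begin{proof} See Appendix~\ref{appfirst}. \end{proof}

\begin{lemma}\label{margin}
Suppose $aR\ge1+2\varepsilon$ and $a\Xi+(\sigma-a)\psi(\lambda)>\beta+\lambda+\varepsilon$ for some $0<\lambda<1$. Then whp every unconfirmed item $x$ satisfies $\Lambda_x(D)>(1+\varepsilon)L$ if $x\in D$, and $\Lambda_x(D)<(1-\varepsilon)L$ if $x\notin D$.
\end{lemma}
\begin{proof} See Appendix~\ref{appmargin}. \end{proof}

\section{Estimates of the Optimal Number of Tests}

\subsection{Estimate of Upper Bound}

\begin{theorem}\label{upper}
Let $0<\alpha<1$, $0<a\le\sigma$ and $aR(\alpha)>1$. Then $\tauap(\sigma)\le a/\alpha$. If also $a>a_0$ and some $0<\lambda<1$ satisfies
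\begin{equation}\label{condition}
 a\,\Xi(\alpha,\lambda)+(\sigma-a)\psi(\lambda)>\beta+\lambda,
\end{equation}
then $\tauex(\sigma)\le a/\alpha$.
\end{theorem}
\begin{proof}
Run Algorithm 1 with a sufficiently small $\varepsilon$. Screening uses $MrgN=o(dL)$ tests, and the reserve uses at most $sN'=o(dL)$.

By Chernoff's bound, a negative cell is accepted with probability at most $e^{-g\psi(1/2)}\le L^{-2}$. The expected number of coding tests spent on such cells is at most $MbrNL^{-2}=o(dL)$. Each partition has at most $d$ positive cells. By the law of large numbers, these use whp at most
\[
 (1+o(1))Mbd\sum_j\pi_j=(a/\alpha+o(1))dL
\]
coding tests. For any $\tau>a/\alpha$, we may therefore abort before exceeding $\tau dL$ tests at a cost of $o(1)$ in the error probability. Lemma~\ref{first} now gives the first claim.

For the second claim, assume the conclusions of Lemmas \ref{expansion}--\ref{margin}. Put $B_m=A_m\triangle D$ and take $x\in B_{m+1}$. Confirmed items lie in both $D$ and $A_{m+1}$, so $x$ is unconfirmed. By Lemma~\ref{margin},
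\[
 |\Lambda_x(A_m)-\Lambda_x(D)|\ge\varepsilon L .
\]
Hence at least $\varepsilon L/\ell_*$ tests contain both $x$ and a member of $B_m\setminus\{x\}$. Two items in a common pool share the label defining that pool, and one label accounts for at most $b+g$ tests of $x$. Since $\varepsilon L/(\ell_*(b+g))\ge k$ for large $n$, the item $x$ is attached to $B_m$. Starting from $|B_0|\le dn^{-\eta}$, Lemma~\ref{expansion} gives $|B_{m+1}|\le|B_m|/2$ for every $m$. The output is therefore $D$.
\end{proof}

\subsection{Estimate of Lower Bound}

\begin{lemma}\label{change}
Let $W=\sum_{y\in D}e^{L-\Lambda_y(D)}$. For $d\le n/2$, every strategy satisfies $\E[W;\,\widehat D=D]\le2$.
\end{lemma}
\begin{proof}
Condition on the random choices of the strategy, and let $Y$ range over the transcripts. By \eqref{lr},
\[
 \sum_{|D|=d}\ \sum_{Y:\widehat D(Y)=D}\PP_D(Y)\sum_{y\in D}e^{-\Lambda_y(D)}
 =\sum_{|D|=d}\ \sum_{Y:\widehat D(Y)=D}\ \sum_{y\in D}\PP_{D\setminus\{y\}}(Y)
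 \le\binom n{d-1}.
\]
The inequality holds because the pair $(D\setminus\{y\},Y)$ determines $D$ and $y$. Multiplying by $e^L/\binom nd$ gives the bound $n/(n-d+1)\le2$.
\end{proof}

\begin{theorem}\label{lower}
Consider any sequence of $\sigma L$-divisible strategies.
\begin{enumerate}
\item[(a)] If $\sigma<\sigma^*$, then $\PP(\widehat D=D)\to0$, whatever the number of tests.
\item[(b)] If they achieve approximate recovery with at most $\tau dL$ tests, then $\tau\ge f(a)$ for some $a$ with $1/K<a\le\sigma$.
\item[(c)] If the recovery in (b) is exact, then one can take $a\ge a_0$.
\end{enumerate}
Parts (b) and (c) also hold for $\sigma=\infty$.
\end{theorem}
\begin{proof}
A \emph{solo test} of $y\in D$ is one in which $y$ is the only defective. Give each $y\in D$ its own sequence of independent readings with law $P_1$, and let its solo tests use these in order. This does not change the law of the transcript. Let $S_{y,t}$ be the sum of $\ell$ over the first $t$ entries. The walks $(S_{y,t})_t$ are independent, and $\Lambda_y(D)=S_{y,t}$ if $y$ has exactly $t$ solo tests.

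(a) Put $s=\lfloor\sigma L\rfloor$ and $v=1/\sigma^*$. Since $\psi'(1)<0<v<\psi'(0)$, some $\lambda\in(0,1)$ has $\psi'(\lambda)=v$. Under the law $Q=P_1e^{-\lambda\ell+\psi(\lambda)}$, the mean of $\ell$ is $v$. So under $Q$, whp $|S_{y,t}-vt|\le L^{2/3}$ for all $t\le s$. For large $n$ this event implies $\max_{t\le s}S_{y,t}\le L$. Changing the measure back to $P_1$ gives
\[
 d\,\PP\Bigl(\max_{t\le s}S_{y,t}\le L\Bigr)\ge
 \exp\bigl((\beta+\sigma\lambda v-\sigma\psi(\lambda)-o(1))L\bigr).
\]
By \eqref{constants}, $\psi(\lambda)\le v(\beta+\lambda)$. The coefficient of $L$ is therefore at least $\beta(1-\sigma/\sigma^*)-o(1)$, and the right side tends to infinity. By independence, the number of such $y$ tends to infinity in probability. Each contributes at least $1$ to $W$, so Lemma~\ref{change} proves (a).

(b) Add empty tests so that there are exactly $T=\lfloor\tau dL\rfloor$. Let $p_t$ be the probability that the $t$th pool is positive, given the random choices and the earlier readings. Each defective lies in at most $\sigma L$ pools, so $\sum_t\E p_t\le\sigma dL$. Pass to a subsequence along which $\sum_t\E p_t/(dL)\to a\le\min\{\sigma,\tau\}$.

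By the chain rule and concavity, the mutual information between $D$ and the transcript is
\[
 \sum_t\E I(p_t)\le(\tau I(a/\tau)+o(1))\,dL .
\]
On the other hand, $H(D)\ge dL$. For each fixed $\xi>0$, approximate recovery gives
\[
 H(D\mid\widehat D)\le\log2+o(1)\log\binom nd+\xi d\log(n+1),
\]
so $H(D\mid\widehat D)=o(dL)$. Consequently $aR(a/\tau)=\tau I(a/\tau)\ge1$. This forces $a>1/K$ and $a/\tau\le\alpha(a)$, that is, $\tau\ge f(a)$.

(c) Fix $0<a'<a''<a_0$ and $\xi>0$. By the law of large numbers and Markov's inequality, whp all but $\xi d$ defectives satisfy $\max_{t\le a'L}S_{y,t}\le a''KL$. If in addition $2\xi d$ defectives have at most $a'L$ solo tests, then
\[
 W\ge\xi d\,e^{(1-a''K)L}\to\infty,
\]
because $a''K<1+\beta$. By Lemma~\ref{change} and exact recovery, this has probability $o(1)$. So whp there are at least $(1-2\xi)a'dL$ positive pools. Letting $\xi\to0$ and $a'\to a_0$ shows that the limit $a$ in (b) is at least $a_0$.
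\end{proof}

\subsection{Optimal Estimation}

\begin{theorem}\label{main}
Under the assumptions of Section 2, put $\bar a=\max\{a_0,a_C\}$.
\begin{enumerate}
\item[(a)] $\tauap(\sigma)=\infty$ for $\sigma\le1/K$, and $\tauap(\sigma)=f(\min\{\sigma,a_C\})$ for $\sigma>1/K$.
\item[(b)] For $\sigma<\sigma^*$, exact recovery in $\sigma L$ stages is impossible with any number of tests. In contrast, $\sup_{\sigma>\sigma^*}\tauex(\sigma)<\infty$.
\item[(c)] The equality
\begin{equation}\label{formula}
 \tauex(\sigma)=f(\min\{\sigma,\bar a\})
\end{equation}
holds for every $\sigma>\sigma^*+\bar a$. It holds for every $\sigma>\sigma^*$ if
\begin{equation}\label{sparse}
 a_0<a_C\qquad\text{and}\qquad e^{\psi(\lambda^*)}-1\le2(1-\alpha^*)\delta^2 .
\end{equation}
For each pair $P_0,P_1$ there is a $\theta_0>0$ such that \eqref{sparse} holds whenever $\theta<\theta_0$.
\end{enumerate}
All these statements remain true if $\sigma L$-stage partition strategies are replaced by $\sigma L$-divisible strategies.
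\end{theorem}
\begin{proof}
All the lower bounds follow from Theorem~\ref{lower} and the shape of $f$. They apply to divisible strategies, while the upper bounds below use partition strategies. This will give the last sentence.

(a) Apply Theorem~\ref{upper} with $a=\min\{\sigma,a_C\}$ and let $\alpha\uparrow\alpha(a)$.

(b) By Lemma~\ref{xi} and $\sigma^*K>1$, we can fix a small $\alpha$ with $\Xi(\alpha,\lambda^*)=\psi(\lambda^*)$ and $\sigma^*R(\alpha)>1$. With $a=\sigma^*$ and $\lambda=\lambda^*$, condition \eqref{condition} holds for every $\sigma>\sigma^*$. Hence $\tauex(\sigma)\le\sigma^*/\alpha$.

(c) Take $\lambda=\lambda^*$. If $\sigma>\sigma^*+\bar a$, choose $a$ with $\bar a<a<\sigma-\sigma^*$. Then \eqref{condition} holds because $\Xi\ge0$. Let $\alpha\uparrow\alpha(a)$ and then $a\downarrow\bar a$.

If \eqref{sparse} holds and $\sigma>\sigma^*$, take $a=\min\{\sigma,a_C\}>a_0$. For every $\alpha<\alpha(a)\le\alpha^*$, Lemma~\ref{xi} gives $\Xi=\psi(\lambda^*)$, so \eqref{condition} holds. Let $\alpha\uparrow\alpha(a)$.

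Finally, let $\theta\to0$. Then $a_0\to1/K<a_C$. Taking $\lambda=\sqrt\beta$ in \eqref{constants} shows that $\sigma^*\to1/K$. The function $\lambda/\psi(\lambda)$ increases strictly from $1/K$, and $\lambda^*/\psi(\lambda^*)\le\sigma^*$. Hence $\lambda^*\to0$, and \eqref{sparse} holds for all small $\theta$.
\end{proof}

For $\sigma>\sigma^*+\bar a$, the value \eqref{formula} equals the lower bound of Theorem~\ref{lower} with $\sigma=\infty$. In that range, partition strategies are asymptotically as good as unrestricted adaptive ones.

\begin{corollary}\label{bsc}
Consider symmetric noise of rate $\rho$.
\begin{enumerate}
\item[(a)] If $\rho\ge1/9$ and $\theta\le1/2$, then $\tauex(\sigma)=f(\min\{\sigma,1/(2C)\})$ for every $\sigma>\sigma^*$.
\item[(b)] For any $\rho$ and any $\theta\le1/5$, put $\sigma_C=\max\{\sigma^*,1/(2C)\}$. Then $\tauex(\sigma)=1/C$ for $\sigma>\sigma_C$, and $\tauex(\sigma)>1/C$ for $\sigma<\sigma_C$.
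\end{enumerate}
\end{corollary}
\begin{proof}
Here $\alpha^*=1/2$, $\delta=1-2\rho$ and $\psi(\lambda)=\psi(1-\lambda)$, so $\lambda^*\le1/2$. The expansions
\[
 K=\sum_{m\ge1}\frac{2\delta^{2m}}{2m-1},\qquad C=\sum_{m\ge1}\frac{\delta^{2m}}{2m(2m-1)}
\]
show that $K>4C$. Thus $a_0\le2/K<a_C$ whenever $\theta\le1/2$.

(a) We have $e^{\psi(\lambda^*)}\le e^{\psi(1/2)}=(1-\delta^2)^{-1/2}$. This is at most $1+\delta^2$ when $\delta^2+\delta^4\le1$, which holds for $\delta\le7/9$. So \eqref{sparse} is satisfied.

(b) The lower bounds follow from Theorem~\ref{lower}. For $\sigma>\sigma_C$, take $\alpha=1/2$, $\lambda=\lambda^*$ and $a\in(a_C,\sigma]$. For $\gamma\ge1/2$ we have $\Phi_0(\gamma)\ge\KL(P_0\|P_{1/2})=C$, and $\Phi_1(\gamma)\ge2C$ by \eqref{golden}. Since $\Phi_\lambda(\gamma)$ is concave in $\lambda$, it is at least $(1+\lambda)C$. Hence either $\Xi=\psi(\lambda)$, or
\[
 a\Xi>(1+\lambda)/2\ge\lambda+1/4\ge\lambda+\beta .
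\]
In both cases \eqref{condition} holds. Let $a\downarrow a_C$.
\end{proof}

\subsection{A Numerical Example}

For symmetric noise of rate $1/9$, the formulas give the following rounded values.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$ & $1/7$ & $1/4$ & $1/3$ & $1/2$\\ \hline
stages$/L$ & 0.79 & 0.94 & 1.07 & 1.45\\
tests$/(dL)$ & 5.53 & 3.75 & 3.22 & 2.90
\end{tabular}
\end{center}
For $\theta=0.1$ we have $\sigma^*\approx1.08$. With fewer stages, exact recovery fails even if every item is tested alone in every stage. Just above the threshold, about $3.22\,dL$ tests are necessary and sufficient. The optimum then falls to the capacity bound $2.90\,dL$, which it reaches at $1.45\,L$ stages.

\section{Conclusions and Discussions}

Without noise, any shortage of stages can be made up with more tests. With noise, exact recovery requires $\sigma^*L$ stages, and $O(dL)$ tests then suffice. Wherever we have determined the optimum, it agrees with the optimum for fully adaptive strategies with the same limit on tests per item.

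Some cases remain open. If \eqref{sparse} fails and $\sigma^*<\sigma\le\sigma^*+\bar a$, Theorems \ref{upper} and \ref{lower} may still agree, as in Corollary~\ref{bsc}(b). In general, however, we determine $\tauex(\sigma)$ in that window only up to a constant factor. The difficulty is a rare defective that shares its pools with other defectives for many stages. We have also not treated fixed $d$, or noise under which some reading excludes one of the two answers.

\appendix

\section{Proof of Lemma \ref{phase}}\label{appphase}

A \emph{neighbour} of $x$ is another defective that shares one of its cell labels in this phase. Call $x$ \emph{regular} if both of the following hold:
\begin{itemize}
\item no neighbour shares two of these labels with $x$;
\item the neighbours that share one of its first $r-1$ labels have distinct $r$th labels.
\end{itemize}
A union bound shows that $x$ is irregular with probability at most $r^2d/N^2+r^2d^2/N^3=O(1/d)$. Since $|\Lambda|\le b\ell_*$ and $b=o(\log d)$, this event contributes $e^{-\omega(b)}$ to (a) and (b).

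Now condition on the cell labels and the screening, and assume that $x$ is regular and still listed. Let $m_j$ be the number of other listed defectives in its $j$th cell, and put
\[
 \gamma_j=1-(1-\alpha)^{m_j}\in\{0\}\cup[\alpha,1].
\]
The coding stages are conditionally independent. In one of them, condition further on whether the $r$th cell of $x$ is open and on which cell $x$ joins. For each open cell $j$ of $x$, let $U_j$ indicate that another defective joins it.

The $U_j$ are independent with means $\gamma_j$. Indeed, a listed neighbour in the open $r$th cell joins it with probability $\alpha$, using its own coin. A listed neighbour in a cell $j<r$ joins it with probability $(1-\pi_r\alpha)/(r-1)=\alpha$. That event depends only on its own coins and on the opening of its own $r$th cell. By regularity, these $r$th cells differ from one another and from that of $x$, and no neighbour lies in two cells of $x$.

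(a) The readings of the open cells of $x$ are independent with laws $P_{\gamma_j}$. Put
\[
 w_j(i,z)=\log\frac{P_i(z)}{P_{\gamma_j}(z)},\qquad
 \Sigma=\sum_{j,i,z}c_j(i,z)w_j(i,z).
\]
Each reading contributes a factor of conditional mean one to $e^\Sigma$, so $\E e^\Sigma=1$. Also $|w_j|\le\ell_*$. If $x$ survives, then \eqref{typical} and \eqref{golden} give
\[
 \Sigma\ge b\sum_j\pi_jI(\alpha)-O(b^{2/3})=bR-O(b^{2/3}).
\]
Markov's inequality proves (a).

(b) Keep $w_j(0,z)$, but now put $w_j(1,z)=-\log(\gamma_j+(1-\gamma_j)e^{-\lambda\ell(z)})$. Again $|w_j|\le\ell_*$. An open cell that $x$ avoids has reading law $P_{\gamma_j}$. The cell that $x$ joins has a reading $Z$ with law $P_1$, independent of $U_j$, and contributes $(1-U_j)\ell(Z)$ to $\Lambda$. In both cases the cell contributes a factor of mean one to $e^{\Sigma-\lambda\Lambda}$, and the factors are independent. Hence $\E e^{\Sigma-\lambda\Lambda}=1$. If $x$ survives, then
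\[
 \Sigma\ge b\sum_j\pi_j\alpha\,\Phi_\lambda(\gamma_j)-O(b^{2/3})\ge b\Xi-O(b^{2/3}).
\]
Here we used $\sum_j\pi_j\alpha=1$ and $\Phi_\lambda(0)=\lambda K\ge\psi(\lambda)$. This proves (b).

(c) Return to the conditioning at the start of the phase. The item $x$ has a neighbour with probability at most $rd/N=O(L^{-1/2})$. Each of its cells is rejected with probability at most $e^{-g\psi(1/2)}\le L^{-2}$. If neither happens, $c_j(i,z)$ is binomial with $b$ trials and success probability $\pi_j\alpha_iP_i(z)$. By Hoeffding's inequality, \eqref{typical} then fails with probability $O(e^{-2b^{1/3}})$. \qed

\section{Proof of Lemma \ref{expansion}}\label{appexpansion}

Suppose $B$ violates the claim. Then $B$ is nonempty. Choose a set $F$ of $\lceil|B|/2\rceil$ items attached to it, and put $U=B\cup F$ and $m=|U|$. We have $m\le2dn^{-\eta}$ and $|F|\ge m/3$.

Each item has at most $h=Mr+s=O(L)$ labels. Expose the labels of the members of $U$ one at a time. Call a label a \emph{repeat} if it is shared with an earlier member of $U$. At least $k|F|$ labels are shared within $U$, and at least half of all shared labels are repeats. So there are at least $t=\lceil km/6\rceil$ repeats.

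For a fixed set $U$, each label is a repeat with conditional probability at most $m/N'$. For large $n$, the probability of $t$ repeats is therefore at most
\[
 \binom{hm}{t}\Bigl(\frac m{N'}\Bigr)^t\le\Bigl(\frac{6ehm}{kN'}\Bigr)^t\le n^{-\eta t/2}.
\]
Summing over all $U$ gives at most $\sum_{m\ge1}n^{m(1-\eta k/12)}=o(1)$, since $k\to\infty$. \qed

\section{Proof of Lemma \ref{first}}\label{appfirst}

Fix $D$. Call a defective \emph{troubled} if it fails to survive some phase or shares a cell label with another defective. By Lemma~\ref{phase}(c) and a union bound, this has probability $O(ML^{-1/2})=O(L^{-1/4})$. Let $G$ be the event that at most $\frac12dL^{-1/5}$ defectives are troubled. By Markov's inequality, $G$ holds whp.

\medskip
\noindent\emph{Nondefectives in $A_0$.}
Fix $x\notin D$ and $0\le u\le M$. For a stage $t$, let $F_t$ be the event that, at its start, $x$ is in the reserve together with at most $dL^{-1/5}$ defectives. Given any history in $F_t$, the reserve pool of $x$ is positive with probability at most $L^{-1/10}$. Write $Z_t$ for its reading.

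On the event that $G$ holds and $x$ survives exactly $u$ phases,
\[
 e^{V_x}\le e^{b\ell_*}\prod_{i\le u}\bigl(e^{bR}\mathbf 1\{x\text{ survives phase }i\}\bigr)
 \prod_t\bigl(e^{\ell(Z_t)}\mathbf 1_{F_t}\bigr),
\]
where $t$ runs over the coding stages of phases $u+2,\dots,M$. Given the past, each factor of the first product has mean at most $e^{o(b)}$, by Lemma~\ref{phase}(a). Each factor of the second has mean at most $1+e^{\ell_*}L^{-1/10}$. Summing over $u$ gives $\E[e^{V_x};G]\le e^{o(L)}$. Therefore
\begin{equation}\label{false}
 \E\bigl[|A_0\setminus D|;\,G\bigr]\le ne^{-(1+\varepsilon)L+o(L)}=de^{-\varepsilon L+o(L)} .
\end{equation}

\medskip
\noindent\emph{Defectives outside $A_0$.}
Number the coding stages $1,\dots,Mb$. For each such stage $t$ and each $v\in[N']$, draw an independent variable $Z_{t,v}$ with law $P_1$. Use it as the reading of reserve pool $v$ if that pool is positive. Let $v_t(y)$ be the reserve label of $y$, which is defined even while $y$ is listed. Let $B^+$ be the set of $y\in D$ such that
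\[
 \sum_{t=t_0}^{Mb}\bigl(\ell(Z_{t,v_t(y)})-R\bigr)\le-\varepsilon L/2\qquad\text{for some }t_0 .
\]
The summands are independent and bounded, with mean $K-R>0$, and $Mb=O(L)$. Hoeffding's inequality and a union bound over $t_0$ give $\PP(y\in B^+)\le e^{-\Omega(L)}$.

Every $y\in D\setminus B^+$ satisfies
\[
 V_y\ge(M-1)bR-\varepsilon L/2\ge(1+\varepsilon)L
\]
for large $n$. Thus $D\setminus A_0\subseteq B^+$. Together with \eqref{false} and Markov's inequality, this gives an $\eta>0$ such that whp both $|B^+|$ and $|A_0\triangle D|$ are at most $dn^{-\eta}$.

\medskip
\noindent\emph{Defectives in the reserve.}
An untroubled defective that is not confirmed is attached to $A_0\setminus D$. By Lemma~\ref{expansion}, whp there are at most $dn^{-\eta}$ such items. Hence whp at most $dL^{-1/5}$ defectives ever enter the reserve.

\medskip
\noindent\emph{Confirmed items.}
The set $B^+$ is independent of all cell labels. Given $B^+$ with $|B^+|\le dn^{-\eta}$, a fixed item $x$ shares at least $k$ cell labels with $B^+\setminus\{x\}$ with probability at most $(Mrn^{-\eta})^k=n^{-\omega(1)}$. So whp no item does.

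Since $D\subseteq A_0\cup B^+$, a confirmed item $x$ then shares no cell label with $D\setminus\{x\}$ in at least $M-2k$ phases. By \eqref{typical}, the coding stages of each such phase contribute
\[
 \sum_{j,z}c_j(1,z)\ell(z)=bK+O(b^{2/3})
\]
to $\Lambda_x(D)$. The item takes part in only $o(L)$ other tests. Thus $\Lambda_x(D)\ge aKL-o(L)$.

For $x\notin D$, equation \eqref{lr} gives $\E e^{\Lambda_x(D)}=1$. The probability that some nondefective reaches this value is therefore at most $ne^{-aKL+o(L)}$. This tends to zero when $a>a_0$. \qed

\section{Proof of Lemma \ref{margin}}\label{appmargin}

Write $\psi=\psi(\lambda)$ and $\Gamma=a\Xi+(\sigma-a)\psi$. For $|A|\le d$ and $x\notin A$, let $G_{A,x}$ be the event that $x$ is unconfirmed and at most $dL^{-1/5}$ members of $A$ ever enter the reserve. This event is determined by the transcript. We claim that, uniformly,
\begin{equation}\label{moment}
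 \E_{A\cup\{x\}}\bigl[e^{-\lambda\Lambda_x(A)};\,G_{A,x}\bigr]\le e^{-\Gamma L+o(L)} .
\end{equation}

Let $\Lambda^{(i)}$ be the contribution of the coding stages of phase $i$ to $\Lambda_x(A)$, and let $\Delta_t$ be that of stage $t$. Let $F_t$ be the event that, at the start of stage $t$, the reserve contains $x$ and at most $dL^{-1/5}$ members of $A$. If $G_{A,x}$ holds and $x$ survives exactly $u$ phases, then
\[
 e^{-\lambda\Lambda_x(A)}\le e^{o(L)}\prod_{i\le u}\bigl(e^{-\lambda\Lambda^{(i)}}\mathbf 1\{x\text{ survives phase }i\}\bigr)
 \prod_t\bigl(e^{-\lambda\Delta_t}\mathbf 1_{F_t}\bigr).
\]
Here $t$ runs over the coding stages of phases $u+2,\dots,M$ and over the closing stages. The factor $e^{o(L)}$ covers the screening stages and, if $u<M$, phase $u+1$.

Given the past, each factor of the first product has mean at most $e^{-b\Xi+o(b)}$, by Lemma~\ref{phase}(b). On $F_t$, the pool of $x$ meets $A$ with probability at most $L^{-1/10}$, and then $\Delta_t=0$. Otherwise $e^{-\lambda\Delta_t}$ has mean $e^{-\psi}$. So each factor of the second product has conditional mean at most $e^{-\psi}+L^{-1/10}$. Since $0\le\Xi\le\psi$, the whole expression has mean at most $e^{-\Gamma L+o(L)}$. Summing over the $M+1$ values of $u$ proves \eqref{moment}.

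Now fix $D$, and let $G'$ be the event that at most $dL^{-1/5}$ defectives ever enter the reserve. It holds whp by Lemma~\ref{first}. For $x\in D$, apply \eqref{moment} with $A=D\setminus\{x\}$ to get
\[
 \PP_D\bigl(G',\ x\text{ unconfirmed},\ \Lambda_x(D)\le(1+\varepsilon)L\bigr)
 \le e^{(\lambda(1+\varepsilon)-\Gamma+o(1))L}.
\]
For $x\notin D$, apply \eqref{lr} and then \eqref{moment} with $A=D$ to get
\begin{align*}
 \PP_D\bigl(G_{D,x},\ \Lambda_x(D)\ge(1-\varepsilon)L\bigr)
 &=\E_{D\cup\{x\}}\bigl[e^{-\Lambda_x(D)};\,G_{D,x},\ \Lambda_x(D)\ge(1-\varepsilon)L\bigr]\\
 &\le e^{(-(1-\lambda)(1-\varepsilon)-\Gamma+o(1))L}.
\end{align*}
Sum the first bound over the $d$ defectives and the second over at most $n$ nondefectives. Each sum is at most $e^{(\beta+\lambda+\varepsilon-\Gamma+o(1))L}=o(1)$. \qed

\end{document}
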